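\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bfm}{\mathbf{m}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle#1\rangle}

\title{A Short Proof of the Lower Bound for Bandit and\\ Derivative-Free Stochastic Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shamir proved that any method which minimizes a strongly convex and smooth function on $\reals^d$ from $T$ noisy function values has worst-case error $\Omega(\min\{1,\sqrt{d^2/T}\})$. We give a self-contained proof of this theorem in about a page. The hard function is a quadratic plus randomly signed sine waves, and the analysis consists of applying Bayes' rule and completing a square. It needs no reduction to hypothesis testing and no results from information theory. The theorem is obtained for all $d$ and $T$, on a smaller class of functions, and with the constant $1/12$ in place of $0.004$. The same argument gives Shamir's two lower bounds for quadratic functions in a few lines each.
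\end{abstract}

\section{Introduction}

How well can a convex function of $d$ variables be minimized, if all we may do is ask for $T$ noisy values of it? In \emph{derivative-free} stochastic convex optimization, a method is judged by the single point it returns at the end. In \emph{bandit} optimization, it is judged by the average quality of the points it queries, which can only be harder.

For strongly convex and smooth functions, the answer is of order $\sqrt{d^2/T}$ once $T$ is large enough. The dependence on $T$ goes back to Polyak and Tsybakov \cite{PT90}. Upper bounds with the right dependence on $d$ can be found in \cite{APT20,ACPT24}; see also the earlier work \cite{ADX10}. The lower bound, which shows that the number of queries has to grow quadratically with the dimension, is the main theorem of Shamir \cite[Theorem 7]{Sha13}, and is the subject of this paper.

The proofs we know of share one plan. They hide a vector of $d$ signs in a perturbation of a quadratic, and locate the minimizer of the perturbed function. They then use strong convexity to turn an optimization method into a test for each sign. Finally, they bound the accuracy of these tests by Assouad's method \cite{Tsy09}, together with a bound on a divergence between adaptive experiments. Shamir, building on \cite{ACD13}, uses a rational perturbation whose minimizer is computed numerically, followed by Pinsker's inequality and the chain rule for the Kullback--Leibler (KL) divergence. Akhavan et al.\ cover higher orders of smoothness, using the KL divergence in \cite{APT20} and the Hellinger distance in \cite{ACPT24}. Yu et al.\ \cite{YWHLL24} treat Lipschitz Hessians by reducing to $d$ binary tests. Most recently, Zhang et al.\ \cite[Sections 4--5]{Zha26} gave a compact argument, aimed at higher smoothness but also covering our case, which combines a smooth radial cutoff with the adaptive KL identity, Assouad's argument and Pinsker's inequality.

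We keep the random signs and the bounded perturbation from \cite{Sha13}, and dispense with the rest of this plan. Our contributions are as follows (see also Table~\ref{table:results}):
\begin{itemize}
\item We prove Shamir's theorem by comparing two function values. Every hard function is substantially negative at an explicit point, whereas the expected value at the returned point is barely negative. We never compute the minimizer or decode a sign, and the range $T<d^2$ needs no separate treatment.
\item The only probabilistic ingredient is a bound on the posterior mean of the signs. We prove it from Bayes' rule and the inequality $|\tanh z|\le |z|$.
\item The same bound yields the lower bounds of \cite{Sha13} on the error and on the regret for quadratic functions.
\end{itemize}

Section~\ref{sec:prelim} describes the setting, and Section~\ref{sec:main} contains the entire proof of the main theorem. Section~\ref{sec:quad} turns to quadratic functions, with proofs in Appendix~\ref{app:proofs}. Section~\ref{sec:discussion} discusses the origins and the limits of the argument.

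\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|c||c|c|}
\hline
\textbf{Function Type} & \textbf{Criterion} & \textbf{Rate} & \textbf{In \cite{Sha13}} & \textbf{Here}\\
\hline\hline
Str.\ convex and smooth & Error & $\min\{1,\sqrt{d^2/T}\}$ & $0.004$ & $1/12$\\
\hline
Quadratic & Error & $\min\{1,d^2/T\}$ & $0.01$ & $1/8$\\
\hline
Quadratic & Regret & $\min\{1,\sqrt{d^2/T}\}$ & $0.02$ & $1/8$\\
\hline
\end{tabular}
\caption{The lower bounds proved in this paper. The last two columns give the constant multiplying the rate.}
\label{table:results}
\end{table}

\section{Preliminaries}\label{sec:prelim}

We work in the model of \cite{Sha13}, and $\norm{\cdot}$ is the Euclidean norm. A twice differentiable $F:\reals^d\to\reals$ is $\lambda$-strongly convex and $L$-smooth if all eigenvalues of its Hessian lie in $[\lambda,L]$ at every point. Such a function has a unique minimizer, denoted by $\bw^*$.

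In round $t=1,\ldots,T$, a strategy chooses any $\bw_t\in\reals^d$ based on what it has seen so far. It then observes a value $v_t$, equal to $F(\bw_t)$ plus fresh zero-mean noise of variance at most $\max\{1,\norm{\bw_t}^2\}$. Standard Gaussian noise is therefore allowed. Having seen $\bv=(v_1,\ldots,v_T)$, the strategy returns a point $\bar\bw\in\reals^d$. Its \emph{optimization error} and \emph{average regret} are, respectively,
\[
\E\left[F(\bar\bw)-F(\bw^*)\right]
\qquad\text{and}\qquad
\E\left[\frac1T\sum_{t=1}^T F(\bw_t)-F(\bw^*)\right].
\]
By convexity, returning the average of the queries gives an error no larger than the regret. Hence lower bounds on the error apply to the regret as well.

In each proof, we draw $\bs$ uniformly from $\{-1,+1\}^d$, run the strategy on a function $F_\bs$, and bound its performance on average over $\bs$. As usual, it is enough to do so for deterministic strategies. Indeed, for a randomized strategy, we apply the bound to each value of its random seed, average over the seed, and then pick the worst $\bs$. Thus, $\bw_t$ will be a (measurable) function of $v_1,\ldots,v_{t-1}$, and $\bar\bw$ a function of $\bv$.

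\section{Strongly Convex and Smooth Functions}\label{sec:main}

Our goal is the following form of Shamir's theorem.

\begin{theorem}\label{thm:main}
Let $d,T\ge1$, and let the noise be standard Gaussian. For every strategy, deterministic or randomized, there is a $1$-strongly convex and $3$-smooth function $F:\reals^d\to\reals$, which is $3$-Lipschitz on the unit ball and has its global minimizer in that ball, such that
\[
\E\left[F(\bar\bw)-F(\bw^*)\right]~\ge~\frac1{12}\min\left\{1,\sqrt{\frac{d^2}{T}}\right\}.
\]
\end{theorem}

The statement in \cite{Sha13} asks for a function that is $0.5$-strongly convex, $3.5$-smooth and $4$-Lipschitz on the unit ball, with its minimizer in that ball, and has the constant $0.004$. It is therefore implied by Theorem~\ref{thm:main}.

The idea is visible in one dimension. Consider the two functions $w^2\pm a^2\sin(w/a)$. Each of them dips below $-a^2/5$, but their average is $w^2\ge0$. To reach a negative value in expectation, a strategy must therefore learn something about the sign. However, the sign affects each observation by at most $a^2$, wherever we query, so little is learned while $Ta^4$ is small. In $d$ dimensions the dips add up, giving an error of order $da^2\approx d/\sqrt T$.

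The following lemma makes ``little is learned'' precise.

\begin{lemma}\label{lem:key}
Let $\bs$ be uniform on $\{-1,+1\}^d$, and let $\xi_1,\ldots,\xi_T$ be standard Gaussians, independent of each other and of $\bs$. Suppose that
\[
v_t=c_t+\inner{\bs,\bx_t}+\xi_t,\qquad t=1,\ldots,T,
\]
where $c_t\in\reals$ and $\bx_t\in\reals^d$ are functions of $v_1,\ldots,v_{t-1}$, and $\E\norm{\bx_t}^2<\infty$. Then the posterior mean $\bfm=\E[\bs\mid\bv]$ satisfies
\[
\E\norm{\bfm}^2~\le~\sum_{t=1}^T\E\norm{\bx_t}^2 .
\]
\end{lemma}

\begin{proof}
Fix a coordinate $i$, and write $\bs_{-i}$ for the other signs. The quantities
\[
r_t=v_t-c_t-\sum_{j\ne i}s_jx_{t,j}\qquad\text{and}\qquad z=\sum_{t=1}^T x_{t,i}\,r_t
\]
are functions of $(\bv,\bs_{-i})$, and $r_t=s_ix_{t,i}+\xi_t$. Multiplying the conditional densities of $v_1,\ldots,v_T$, we see that the density of $\bv$ given $\bs$ is
\[
(2\pi)^{-T/2}\exp\Big(-\frac12\sum_{t=1}^T(r_t-s_ix_{t,i})^2\Big)~=~C(\bv,\bs_{-i})\,e^{s_iz},
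\]
where we expanded the squares and used $s_i^2=1$. By Bayes' rule,
\begin{equation}\label{eq:bayes}
\E[s_i\mid\bv,\bs_{-i}]~=~\frac{e^z-e^{-z}}{e^z+e^{-z}}~=~\tanh z .
\end{equation}
In particular, $m_i=\E[\tanh z\mid\bv]$. Using in turn Jensen's inequality, the bound $\tanh^2z\le z\tanh z$, and Eq.~(\ref{eq:bayes}), we get
\[
\E[m_i^2]~\le~\E[\tanh^2z]~\le~\E[z\tanh z]~=~\E[zs_i]~=~\sum_{t=1}^T\E\left[x_{t,i}^2+s_ix_{t,i}\xi_t\right].
\]
Each term $s_ix_{t,i}\xi_t$ has mean zero, because $\xi_t$ is independent of $(\bs,\bx_t)$. Summing over $i$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let
\[
F_\bs(\bw)=\norm{\bw}^2-a^2\sum_{i=1}^d s_i\sin(w_i/a),
\qquad\text{where}\qquad
a^2=\frac{1}{2\max\{d,\sqrt T\}} .
\]
The Hessian of $F_\bs$ is diagonal, with entries $2+s_i\sin(w_i/a)\in[1,3]$. Also, $\norm{\nabla F_\bs(\bw)-2\bw}\le a\sqrt d\le1$ for all $\bw$. So the gradient has norm at most $3$ on the unit ball, and can only vanish where $\norm{\bw}\le1/2$. Thus $F_\bs$ has all the required properties.

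First, we bound the minimum from above. Since $\sin\frac12\ge\frac12-\frac1{48}$, for every $\bs$ we have
\begin{equation}\label{eq:min}
F_\bs(\bw^*)~\le~F_\bs(a\bs/2)~=~da^2\left(\frac14-\sin\frac12\right)~\le~-\frac{11}{48}\,da^2 .
\end{equation}

Next, we bound the value at the returned point from below. Lemma~\ref{lem:key} applies with $c_t=\norm{\bw_t}^2$ and $x_{t,i}=-a^2\sin(w_{t,i}/a)$, and gives $\E\norm{\bfm}^2\le Tda^4\le d/4$. The point $\bar\bw$ is determined by $\bv$, so using $|\sin u|\le|u|$ and completing the square,
\[
\E[F_\bs(\bar\bw)\mid\bv]
~=~\sum_{i=1}^d\left(\bar w_i^2-a^2m_i\sin(\bar w_i/a)\right)
~\ge~\sum_{i=1}^d\left(\bar w_i^2-a|m_i||\bar w_i|\right)
~\ge~-\frac{a^2}{4}\norm{\bfm}^2 .
\]
Therefore $\E[F_\bs(\bar\bw)]\ge-da^2/16$. Subtracting Eq.~(\ref{eq:min}), we obtain
\[
\E\left[F_\bs(\bar\bw)-F_\bs(\bw^*)\right]~\ge~\left(\frac{11}{48}-\frac1{16}\right)da^2~=~\frac{da^2}{6}~=~\frac1{12}\min\left\{1,\frac{d}{\sqrt T}\right\}.\qedhere
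\]
\end{proof}

\section{Quadratic Functions}\label{sec:quad}

We now apply Lemma~\ref{lem:key} to functions of the form $F(\bw)=\frac12\norm{\bw}^2-\inner{\be,\bw}$, whose minimizer is $\be$. Here the perturbation is unbounded, and queries far from the origin are more informative than queries close to it. This is why the lower bound on the error is smaller than before.

\begin{theorem}\label{thm:quaderr}
Let $d,T\ge1$, and let the noise at $\bw$ be Gaussian with variance $\max\{1,\norm{\bw}^2\}$. For every strategy, there is an $\be$ with $\norm{\be}\le1$ for which the optimization error is at least $\frac18\min\{1,d^2/T\}$.
\end{theorem}

In the bandit setting, distant queries have to be paid for. The lemma bounds what is learned by the total squared norm of the queries, and this same quantity appears as a cost in the regret.

\begin{theorem}\label{thm:quadreg}
Let $d,T\ge1$, and let the noise be standard Gaussian. For every strategy, there is an $\be$ with $\norm{\be}\le1/2$ for which the average regret is at least $\frac18\min\{1,\sqrt{d^2/T}\}$.
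\end{theorem}

These are Theorems 3 and 6 of \cite{Sha13}, with larger constants. The proofs appear in the appendix.

\section{Discussion}\label{sec:discussion}

We gave a direct proof of the $\sqrt{d^2/T}$ lower bound. It is short because the hard function is affine in the signs. Conditioning on the observations simply replaces $\bs$ by $\bfm$, after which the best achievable value can be bounded by completing a square.

Several of the ingredients have a history. Besides the construction of \cite{Sha13}, we borrow from Assouad's method the idea of revealing all the signs but one. Smooth perturbations built, as we recall, from pieces of sines and cosines were used in \cite{YWHLL24}. Eq.~(\ref{eq:bayes}) is the familiar formula for a binary signal in Gaussian noise, and for an Ising spin given the others \cite{Cal63}. Lemma~\ref{lem:key} is a squared-error relative of the adaptive sensing bound in \cite{ACD13}. A bound of the same form is derived for affine losses in \cite[proof of Lemma H.3]{Block26}, through mutual information and KL divergence, so we do not claim the statement as new. Readers who prefer divergences may note that $\tanh^2z\le z\tanh z$ is the pointwise form of the classical comparison between triangular discrimination and symmetrized KL divergence. What we contribute is the way these pieces are combined, which removes the testing step altogether.

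The argument improves only the constants, and not the rates. Moreover, it relies on a separable perturbation, so it does not recover the sharper dependence on $d$ that was recently established under higher-order smoothness \cite{Zha26,Log26}. Nor does it give the stronger regret bounds now known for general convex functions \cite{RH26}. It would be interesting to know whether the latter also have a proof of this kind.

\appendix

\section{Additional Proofs}\label{app:proofs}

In both proofs we take $\be=\mu\bs$ for some $\mu>0$, so that
\begin{equation}\label{eq:quad}
F_\bs(\bw)-F_\bs(\bw^*)~=~\frac12\norm{\bw}^2-\mu\inner{\bs,\bw}+\frac{d\mu^2}{2}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:quaderr}}

Let $\mu^2=\min\{1/d,\,d/(2T)\}$, so that $\norm{\be}\le1$. Put $\sigma_t=\max\{1,\norm{\bw_t}\}$. Since $\sigma_t$ is determined by the earlier observations, the sequences $(v_t)$ and $(v_t/\sigma_t)$ determine each other round by round. Lemma~\ref{lem:key} applies to the second sequence, with $c_t=\norm{\bw_t}^2/(2\sigma_t)$ and $\bx_t=-\mu\bw_t/\sigma_t$, and gives $\E\norm{\bfm}^2\le T\mu^2\le d/2$. Conditioning on $\bv$ in Eq.~(\ref{eq:quad}) and completing the square, we find that the error is at least
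\[
\frac{\mu^2}{2}\left(d-\E\norm{\bfm}^2\right)~\ge~\frac{d\mu^2}{4}~\ge~\frac18\min\left\{1,\frac{d^2}{T}\right\}.
\]

\subsection{Proof of Theorem~\ref{thm:quadreg}}

Let $\mu^2=1/(4\max\{d,\sqrt T\})$, so that $\norm{\be}\le1/2$. Put $N=\frac1T\sum_{t}\E\norm{\bw_t}^2$. We may assume that $N$ is finite, as otherwise the regret is infinite. Lemma~\ref{lem:key}, with $c_t=\frac12\norm{\bw_t}^2$ and $\bx_t=-\mu\bw_t$, gives $\E\norm{\bfm}^2\le\mu^2TN$. Each $\bw_t$ is a function of $\bv$, so by the Cauchy--Schwarz inequality,
\[
\frac1T\sum_{t=1}^T\E\inner{\bs,\bw_t}~=~\frac1T\sum_{t=1}^T\E\inner{\bfm,\bw_t}~\le~\sqrt{N\,\E\norm{\bfm}^2}~\le~\mu\sqrt T\,N .
\]
By Eq.~(\ref{eq:quad}), the average regret is therefore at least
\[
\left(\frac12-\mu^2\sqrt T\right)N+\frac{d\mu^2}{2}~\ge~\frac{d\mu^2}{2}~=~\frac18\min\left\{1,\frac{d}{\sqrt T}\right\}.
\]

\end{document}
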